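# Finite-sample bounds on the sensitivity of a search with nonlinear systematic uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an explicit constant, the best significance that a valid test can be expected to reach in a search based on independent Poisson counts and Gaussian measurements of known variance. The nuisance parameters may be any in number and may act on the means in any way, provided that no bin mean falls below $1/\kappa$ of its value under the signal hypothesis. For a fully specified signal, the best median $p$-value satisfies $|\sqrt{-2\ln p}-Z_*|\le\sqrt{2\kappa\ln 2}$, where $Z_*^2/2$ is the least relative entropy from the signal distribution to a mixture of background distributions. The error does not depend on the sample size or on the number of bins or parameters. The quantity $Z_*$ never exceeds the Asimov significance, and can be smaller by an arbitrarily large factor. For a composite signal, $Z_*$ gives the exposure needed for a discovery at large significance $z$, up to a relative error of order $\sqrt{1+\ln\kappa}/z$. The main tool is a triangle inequality for the relative entropy to a Poisson mixture.

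## 1 Introduction

A search for a new process is usually designed and judged by its median significance. Cowan, Cranmer, Gross and Vitells [1] showed that this can be estimated by evaluating the profile likelihood ratio on the Asimov data set, in which every observation equals its expectation. Their argument concerns one family of statistics, in a fixed regular model with a large sample. Higher-order corrections for a counting experiment are studied in Ref. [2].

Real searches may have sparsely filled bins and thousands of nuisance parameters that act nonlinearly. One would then like to know how much significance the experiment can deliver at all, whichever statistic is used, and whether the Asimov value measures it.

We answer this for independent Poisson and Gaussian data. Suppose that the signal distribution $Q$ is fully specified, and that no bin mean under $Q$ exceeds $\kappa$ times its value under any allowed background. We prove that the smallest attainable median $p$-value obeys

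$$
\left|\sqrt{-2\ln p_{1/2}}-Z_*\right|\le\sqrt{2\kappa\ln2},\qquad Z_*^2=2\inf_P D(Q\|P). \tag{1}
$$

Here $D$ is the relative entropy and $P$ runs over mixtures of background distributions. No smoothness, convexity or identifiability is assumed. The Asimov significance is the same infimum taken without mixing.

The infimum in (1) is the reverse information projection of Li [3], which is known to give the best expected logarithm of an e-value [4]. It describes optimal fixed-sample tests at the level of exponential rates when an experiment is repeated indefinitely [5–7]. Related finite-sample converses have errors that grow as the square root of the number of observations [8]. Near-optimal finite-sample tests are known when the allowed means form convex sets or finite unions of them [9]. Equation (1) concerns a single experiment with nonconvex background, and its error is free of both sample size and dimension.

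The proof rests on a triangle inequality, Theorem 1. Its purely Gaussian case can also be deduced from a theorem of Chen [10] on convex functions of Gaussian vectors. For counts we use a different argument, which removes and adds events.

Section 2 fixes the model. Section 3 proves the triangle inequality, constructs a test statistic and compares $Z_*$ with the Asimov value. Section 4 gives the sensitivity for simple and composite signals. Examples follow in Sec. 5 and conclusions in Sec. 6.

## 2 Formalism of a search

### 2.1 Hypotheses and tests

The data $x=(n,a)$ consist of $N$ Poisson counts and $M$ Gaussian measurements of unit variance, all independent. Either number may be zero. A point $\eta=(b,g)\in(0,\infty)^N\times\mathbb R^M$ lists their means, and $P_\eta$ is the corresponding distribution.

The background hypothesis is any nonempty set $\mathcal B$ of such points, traced out by the nuisance parameters. The signal hypothesis, which includes background, is a nonempty set $\mathcal S$ of points $\xi=(\nu,m)$. Until Sec. 4.4 we take $\mathcal S=\{\xi\}$ and write $Q=P_\xi$.

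The *floor condition* with constant $\kappa\ge1$ is

$$
\nu_i\le\kappa b_i\qquad\text{for all } i,\ (\nu,m)\in\mathcal S,\ (b,g)\in\mathcal B. \tag{2}
$$

It puts no upper limit on the $b_i$ and no restriction on the Gaussian means. For upper limits the roles of the two hypotheses are exchanged. With a known background one then has $\kappa=1$ for any uncertain nonnegative signal. We relax (2) in Sec. 4.3.

A test is a measurable function $\phi(x)\in[0,1]$. For $0<\beta<1$, the smallest level at which power $\beta$ is available is

$$
p_\beta=\inf\Big\{\sup_{\eta\in\mathcal B}E_\eta\phi\ :\ E_\xi\phi\ge\beta\ \text{ for all }\xi\in\mathcal S\Big\}. \tag{3}
$$

Thus $p_{1/2}$ is the best median $p$-value of any valid analysis. We convert probabilities to standard deviations by

$$\zeta(p)=\sqrt{-2\ln p}.$$

The usual significance $Z=\Phi^{-1}(1-p)$ is at most $\zeta(p)$. The difference is $0.49$ at $Z=5$ and tends to zero with $p$.

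### 2.2 The Asimov significance and $Z_*$

Let $D(R\|P)=E_R\ln(dR/dP)$ and $\Delta(R,P)=\sqrt{2D(R\|P)}$. We will often use the Gibbs inequality

$$
E_RF-\ln E_Pe^F\le D(R\|P). \tag{4}
$$

Equality holds when $dR\propto e^FdP$, and $D(R\|P)$ is the supremum of the left side over smooth bounded $F$ with bounded derivatives. With $h(x|y)=x\ln(x/y)-x+y$ one has

$$
D(P_\xi\|P_\eta)=d(\xi|\eta):=\sum_ih(\nu_i|b_i)+\tfrac12|m-g|^2. \tag{5}
$$

On the Asimov data set $x=\xi$ the unconditional fit returns $\xi$, and the log-likelihood ratio of $\xi$ to $\eta$ equals (5). The Asimov significance of Ref. [1] is therefore given by

$$
Z_{\rm A}^2=2\inf_{\eta\in\mathcal B}d(\xi|\eta). \tag{6}
$$

A *mixture* over a set of points means a finite convex combination of their distributions. We define

$$
Z_*=\inf\{\Delta(\bar Q,P):\ \bar Q\text{ a mixture over }\mathcal S,\ P\text{ a mixture over }\mathcal B\}. \tag{7}
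$$

By (4), any $W>0$ with $E_\eta W\le1$ for all $\eta\in\mathcal B$ gives the lower bound

$$
Z_*^2\ge2\inf_{\xi\in\mathcal S}E_\xi\ln W. \tag{8}
$$

## 3 Sampling distribution of the mixture likelihood ratio

### 3.1 Relative entropy in terms of event rates

We let the data accumulate over a time $0\le t\le1$. The representation below is due to Föllmer in the Gaussian case; see Refs. [11, 12] for the Gaussian and Poisson versions.

A process $X_t=(n_t,a_t)$ starting at zero has *rates* $\rho_t=(v_t,w_t)$ in a given filtration if:

- the $n_{i,t}$ are counting processes without common jumps, with predictable intensities $v_{i,t}$;
- $a_t-\int_0^tw_s\,ds$ is a standard Brownian motion.

All rates below are bounded. Constant rates $\eta$ give a path distribution $\mathbb P_\eta$ with $X_1\sim P_\eta$, and $d\mathbb P_\eta/d\mathbb P_\xi=(dP_\eta/dP_\xi)(X_1)$.

Call $F(x)$ *regular* if its increments $\delta_iF=F(n+e_i,a)-F(n,a)$ are bounded and its first two derivatives in $a$ are bounded and continuous. The log-likelihood ratio of two mixtures is regular, since it is a difference of logarithms of finite sums of exponentials of affine functions.

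For regular $F$ put $F_t(x)=\ln\mathbb E_\eta e^{F(x+X_{1-t})}$ and

$$
\rho^F_t(x)=\Big(\big(b_ie^{\delta_iF_t(x)}\big)_i,\ g+\nabla F_t(x)\Big). \tag{9}
$$

The increments of $F_t$ obey the same bounds as those of $F$, and its first two derivatives in $a$ are bounded. By Girsanov's theorem, weighting $\mathbb P_\eta$ in proportion to $e^{F(X_1)}$ produces the rates $\rho_t^F(X_{t-})$. Conversely, any process with these rates has that distribution, because the inverse weight makes its rates constant. We call it the *Föllmer process* of the distribution $R\propto e^FP_\eta$.

**Lemma 1.** *(a) If $X$ has rates $\rho_t$, then $D({\rm law}\,X_1\|P_\eta)\le E\int_0^1d(\rho_t|\eta)\,dt$. Equality holds for a Föllmer process.*

*(b) Let $P=\sum_k\pi_kP_{\eta_k}$. If $X$ has rates $\rho_t$ in a filtration in which a random index $K$ is known at time zero, then*

$$
D({\rm law}\,X_1\|P)\le D({\rm law}\,K\|\pi)+E\int_0^1d(\rho_t|\eta_K)\,dt. \tag{10}
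$$

*If $\ln(dR/dQ)$ is regular, equality is attained by a pair $(K,X)$ in which $X$, taken alone, is the Föllmer process of $R$.*

*Proof.* Itô's formula and the backward equation for $e^{F_t}$ show that $F_t(X_t)$ has drift

$$
\sum_i\big[v_i\,\delta_iF_t-b_i(e^{\delta_iF_t}-1)\big]+(w-g)\cdot\nabla F_t-\tfrac12|\nabla F_t|^2=d(\rho_t|\eta)-d(\rho_t|\rho^F_t).
$$

Hence $EF(X_1)-\ln E_\eta e^F\le E\int d(\rho_t|\eta)\,dt$, with equality if $\rho=\rho^F$. Together with (4) this gives (a).

For (10), apply (a) conditionally on $K$. By the chain rule, the right side of (10) then bounds the relative entropy of $(K,X_1)$ with respect to $\pi_kP_{\eta_k}$. Discarding $K$ cannot increase this entropy.

For equality, weight the joint distribution $\pi_k\mathbb P_{\eta_k}$ by $(dR/dP)(X_1)$. Given $K$ the path is a Föllmer process, and the relative entropy of $(K,X_1)$ is $D(R\|P)$. Summing over $k$ shows that $X$ has the distribution $\mathbb P_\xi$ weighted by $(dR/dQ)(X_1)$. ∎

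### 3.2 Removing and adding events

Taylor's formula gives

$$
h(x|y)=(x-y)^2\int_0^1\frac{(1-t)\,dt}{y+t(x-y)}, \tag{11}
$$

and therefore

$$
\frac{(x-y)^2}{2\max(x,y)}\le h(x|y)\le\frac{(x-y)^2}{2\min(x,y)}. \tag{12}
$$

It also gives

$$
h(\nu+|r-\nu|\,\big|\,\nu)\le h(r|\nu)\quad\text{for }r>0,\qquad h(\nu|r)\le h(r|\nu)\quad\text{for }r\ge\nu. \tag{13}
$$

For the second inequality, substitute $t\to1-t$ in $h(\nu|r)$ and use that $1/(\nu+t(r-\nu))$ decreases in $t$.

**Lemma 2.** *Let $v,b>0$, $0<u\le1$, $y\ge0$ and $0<\nu\le\kappa b$ with $\kappa\ge1$. Then*

$$
\sqrt{h(uv|b)}\le\sqrt{h(v|b)}+\sqrt{h(uv|v)}, \tag{14}
$$

$$
\sqrt{h(v+y|b)}\le\sqrt{h(v|b)}+\sqrt{\kappa\,h(\nu+y|\nu)}. \tag{15}
$$

*Proof.* If $b\le uv$, then $h(uv|b)\le h(v|b)$. If $uv\le b\le v$, then $h(uv|b)\le h(uv|v)$. If $b\ge v$, use the identity

$$h(uv|b)=h(uv|v)+h(v|b)+(v-uv)\ln(b/v).$$

Here $2h(uv|v)\ge(v-uv)^2/v$ and $2h(v|b)\ge v\ln^2(b/v)$. The last term is thus at most $2\sqrt{h(uv|v)h(v|b)}$, which proves (14).

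Next let $f(y)=\sqrt{h(b+y|b)}$. By (11), $f(y)/y$ decreases, so $f$ is subadditive. This gives $\sqrt{h(v+y|b)}\le\sqrt{h(v|b)}+f(y)$ for $v\ge b$. The same holds for $v<b$, since convexity gives $h(v+y|b)\le\max\{h(v|b),f(y)^2\}$. Finally $b+ty\ge(\nu+ty)/\kappa$, so (11) gives $f(y)^2\le\kappa h(\nu+y|\nu)$. ∎

### 3.3 A triangle inequality

The square root of the relative entropy does not in general satisfy a triangle inequality, even with a constant. It does so in the following situation.

**Theorem 1.** *Assume (2), and let $P$ be a mixture over $\mathcal B$. If $dR/dQ$ is bounded, or its logarithm is regular, then*

$$
|\Delta(R,P)-\Delta(Q,P)|\le\sqrt\kappa\,\Delta(R,Q). \tag{16}
$$

*Proof.* Suppose first that $\ln(dR/dQ)$ is regular. Let $(R_0,R_1)$ be either $(Q,R)$ or $(R,Q)$. We must show that

$$
\Delta(R_1,P)\le\Delta(R_0,P)+\sqrt\kappa\,\Delta(R,Q). \tag{17}
$$

We will turn data from $R_0$ into data from $R_1$ without looking at the mixture index, and bound the effect on (10).

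*Construction.* Take the pair $(K,X)$ that attains equality in (10) for $R_0$. Let $(v,w)$ be the rates of $X$ when $K$ is known. When $K$ is not known, $X$ has the Föllmer rates of $R_0$, which we denote by $(r^0,c^0)$.

We build a process $Y$ as follows, writing $(r^1,c^1)$ for the Föllmer rates of $R_1$ evaluated at $(t,Y_{t-})$.

- Each event of $X$ in bin $i$ is kept with probability $\min(1,r_i^1/r_i^0)$.
- Further events are added in bin $i$ at rate $(r^1_i-r^0_i)_+$.
- The Gaussian part obeys $da^Y=da^X+(c^1-c^0)\,dt$.

The auxiliary random numbers are independent of $(K,X)$. The construction is well defined, since the jump rates are bounded and $c^1$ is Lipschitz in $a$.

When $K$ is not known, $Y$ has rates $(r^1,c^1)$, so it is the Föllmer process of $R_1$. When $K$ is known, its rates are

$$v_i'=v_i\min(1,r^1_i/r^0_i)+(r^1_i-r^0_i)_+,\qquad w'=w+c^1-c^0.$$

*Cost of the change.* One of $(r^0,c^0)$ and $(r^1,c^1)$ is the constant $(\nu,m)$. Call the other $(r,c)$. By Lemma 1(a),

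$$
E\int_0^1\Big[\sum_ih(r_i|\nu_i)+\tfrac12|c-m|^2\Big]dt=D(R\|Q). \tag{18}
$$

Write $\eta_K=(b,g)$. Lemma 2, the homogeneity of $h$ and (13) give

$$
\sqrt{h(v_i'|b_i)}\le\sqrt{h(v_i|b_i)}+\sqrt{C_i\,h(r_i|\nu_i)},\qquad
C_i=\begin{cases}v_i/r_i^0,&r_i^1\le r_i^0,\\ \kappa,&r_i^1>r_i^0.\end{cases}
$$

Also $|w'-g|\le|w-g|+|c-m|$.

If $f_t$ is bounded and predictable without knowledge of $K$, then $E\int v_if\,dt=E\int r_i^0f\,dt$, because both sides equal $E\int f\,dn_i^X$. The factor $v_i/r_i^0$ therefore averages to one, and

$$E\int C_i\,h(r_i|\nu_i)\,dt\le\kappa\,E\int h(r_i|\nu_i)\,dt.$$

Now apply (10) to $(K,Y)$. The term $D({\rm law}\,K\|\pi)$ is the same as for $(K,X)$. Minkowski's inequality over bins, time and probability, together with (18), gives (17).

*Bounded densities.* A bounded density is the $L^1(Q)$ limit of uniformly bounded densities with regular logarithms. Since $\ln(dQ/dP)\in L^1(Q)$, every term of (16) converges along such a sequence. ∎

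### 3.4 Distribution of the statistic $q_*$

Theorem 1 controls the distribution of the likelihood ratio to the closest mixture. Part (a) below is the construction of Refs. [3, 4], whose short proof we include.

**Theorem 2.** *(a) There is a statistic $q_*$ with $E_Qq_*=Z_*^2$ and $E_\eta e^{q_*/2}\le1$ for all $\eta\in\mathcal B$. In particular, $\min(1,e^{-q_*/2})$ is a valid $p$-value for all values of the nuisance parameters.*

*(b) Under (2), its variance satisfies $V_Q[q_*]\le4\kappa Z_*^2$, and*

$$
Q\big(q_*>(Z_*+\sqrt\kappa\,y)^2-y^2\big)\le e^{-y^2/2},\qquad y\ge0,
$$

$$
Q\big(q_*<(Z_*-\sqrt\kappa\,y)^2-y^2\big)\le e^{-y^2/2},\qquad 0\le y\le Z_*/\sqrt\kappa.
$$

*Proof.* Let $P_k$ be a minimizing sequence in (7), and put $f_k=dP_k/dQ$. Since $(P_k+P_l)/2$ is also a mixture,

$$E_Q\ln\cosh\big(\tfrac12\ln(f_k/f_l)\big)\le\tfrac12\big[D(Q\|P_k)+D(Q\|P_l)-Z_*^2\big]\to0.$$

By Jensen's inequality $\ln f_k$ is Cauchy in $L^1(Q)$. Call its limit $-q_*/2$, so that $E_Qq_*=Z_*^2$. Comparison with the mixtures $(1-t)P_k+tP_\eta$ gives, in the limit,

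$$E_Q\ln\big(1-t+t\,e^{q_*/2}\,dP_\eta/dQ\big)\le0.$$

Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives $E_\eta e^{q_*/2}\le1$, and Markov's inequality gives the validity of the $p$-value.

For (b), let $dR/dQ$ be bounded and put $y'=\Delta(R,Q)$. Passing to the limit in (16) gives

$$
\Big|\sqrt{y'^2+E_Rq_*}-Z_*\Big|\le\sqrt\kappa\,y'. \tag{19}
$$

If either event in (b) had probability above $e^{-y^2/2}$, conditioning $Q$ on it would give an $R$ with $y'<y$ that violates (19).

Finally take $dR=(1+\epsilon\psi)\,dQ$, with $\psi$ bounded, of mean zero and of unit variance. Then $y'=\epsilon+o(\epsilon)$, so (19) gives $E_Q[\psi q_*]\le2\sqrt\kappa Z_*$. The variance bound follows by duality. ∎

In the Gaussian limit, twice the log-likelihood ratio of signal plus background to background has a variance equal to four times its mean under the signal [1]. Theorem 2 shows that for $q_*$ this relation survives as a finite-sample inequality, with the factor $\kappa$.

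### 3.5 Relation to the Asimov data set

The next result does not need the floor condition.

**Theorem 3.** *Let $Z_{\rm A}^{\rm conv}$ be (6) evaluated on the convex hull of $\mathcal B$. Then $Z_{\rm A}^{\rm conv}\le Z_*\le Z_{\rm A}$. If the infimum in (6) is attained at $\tilde\eta=(\tilde b,\tilde g)$, then $Z_*=Z_{\rm A}$ if and only if*

$$
G(\eta):=\sum_i\Big(\frac{\nu_i}{\tilde b_i}-1\Big)(b_i-\tilde b_i)+(m-\tilde g)\cdot(g-\tilde g)\le0\quad\text{for all }\eta\in\mathcal B. \tag{20}
$$

*Proof.* The upper bound is immediate. For $W=dQ/dP_{\tilde\eta}$, the Poisson and Gaussian generating functions give $E_\eta W=e^{G(\eta)}$. If (20) holds, then (8) gives $Z_*\ge Z_{\rm A}$. If $G(\eta)>0$, then $D(Q\|(1-t)P_{\tilde\eta}+tP_\eta)$ has derivative $1-e^{G(\eta)}<0$ at $t=0$, so $Z_*<Z_{\rm A}$.

The sublevel sets of $d(\xi|\cdot)$ are compact, so it attains its minimum on the closed convex hull of $\mathcal B$. There (20) is the first-order condition for a minimum, as in Ref. [9], and (8) gives the lower bound. ∎

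## 4 Experimental sensitivity

### 4.1 The median significance and error bands

**Theorem 4.** *For a fully specified signal, any set $\mathcal B$ satisfying (2), and $0<\beta<1$,*

$$
Z_*-\sqrt\kappa\,\zeta(1-\beta)\ \le\ \zeta(p_\beta)\ \le\ Z_*+\sqrt\kappa\,\zeta(\beta). \tag{21}
$$

*Proof. Upper bound.* Let $\phi$ have power at least $\beta$ and level $p$, and let $P$ be a mixture over $\mathcal B$. By the Neyman–Pearson lemma there is a test $\phi'$ with $E_Q\phi'=\beta$ and $E_P\phi'\le p$. Adjoin a Gaussian coordinate whose mean is zero under every hypothesis. This changes neither (2) nor $\Delta(Q,P)$, and it lets us represent $\phi'$ as the indicator of an event $A$.

For $R=Q(\cdot|A)$ we have $\Delta(R,Q)=\zeta(\beta)$ and $D(R\|P)\ge-\ln P(A)\ge-\ln p$. Theorem 1 gives

$$\zeta(p)\le\Delta(Q,P)+\sqrt\kappa\,\zeta(\beta).$$

Now optimize over $P$ and $\phi$.

*Lower bound.* Put $y=\zeta(1-\beta)$. We may assume $Z_*>\sqrt\kappa\,y$. Fix a mixture $P$, let $\Lambda=dQ/dP$, and define $R_\lambda\propto\Lambda^{-\lambda}Q$ for $0\le\lambda\le1$.

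Theorem 1 with $R=P$ gives $\Delta(P,Q)\ge Z_*/\sqrt\kappa>y$. Since $R_0=Q$ and $R_1=P$, continuity provides an $R=R_\lambda$ with $\Delta(R,Q)=y$.

Let $A=\{\ln\Lambda>E_R\ln\Lambda\}$. The function $\ln(dR/dQ)$ is affine and decreasing in $\ln\Lambda$, so on $A^c$ it is at least its $R$-mean, $D(R\|Q)$. Likewise $\ln(dR/dP)$ is affine and increasing, so on $A$ it is at least $D(R\|P)$. Hence, using Theorem 1 again,

$$Q(A^c)\le e^{-y^2/2}=1-\beta,\qquad P(A)\le e^{-D(R\|P)}\le e^{-(Z_*-\sqrt\kappa y)^2/2}.$$

The tests of power at least $\beta$ form a convex weak-$*$ compact subset of $L^\infty(Q)$. The level $E_P\phi$ is affine and continuous in each argument. By the minimax theorem [13], $p_\beta=\sup_P\inf_\phi E_P\phi$, and the bound follows. ∎

Taking $\beta=1/2$ gives (1). Together with Theorem 3, it shows that under (2) no valid analysis has a median significance above $Z_{\rm A}+1.18\sqrt\kappa$.

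### 4.2 Combining channels and background models

For independent channels, suppose that $\mathcal B\subseteq\prod_j\mathcal B_j$. Applying (8) to the product of the statistics $e^{q_{*,j}/2}$ gives $Z_*^2\ge\sum_jZ_{*,j}^2$. If $\mathcal B$ is the whole product, then products of mixtures give equality. The constant $\kappa$ is the largest of those of the channels, so the error in (21) does not accumulate.

Suppose instead that $\mathcal B$ is a union of $J$ alternative models $\mathcal B_j$. Under (2),

$$
\min_jZ_*(\mathcal B_j)-\sqrt{2\kappa\ln J}\ \le\ Z_*\ \le\ \min_jZ_*(\mathcal B_j). \tag{22}
$$

Only the lower bound needs proof. Write a mixture as $P=\sum_j\pi_jP_j$, with $P_j$ a mixture over $\mathcal B_j$. Define weights $\pi'_j$ and distributions $R_j$ by $\pi_j'\,dR_j=\pi_j(dP_j/dP)\,dQ$. Then

$$\sum_j\pi_j'D(R_j\|P_j)=D(Q\|P)-D(\pi'\|\pi),\qquad\sum_j\pi_j'D(R_j\|Q)\le-\sum_j\pi'_j\ln\pi_j'\le\ln J.$$

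Theorem 1 gives $Z_*(\mathcal B_j)\le\Delta(R_j,P_j)+\sqrt\kappa\,\Delta(R_j,Q)$, and Minkowski's inequality with weights $\pi'_j$ gives (22). If each model is convex, both sides of (22) are obtained from Asimov fits.

### 4.3 Models without a floor

A freely floating normalization violates (2). There are two ways to handle this.

First, suppose that a subset $\mathcal B_0\subseteq\mathcal B$ satisfies (2) and has the same $Z_*$. The minimizing sequence can then be taken over $\mathcal B_0$, so Theorem 2 and the upper bound in (21) hold for all of $\mathcal B$. Under (20) one may take $\mathcal B_0=\{\tilde\eta\}$.

Second, well-populated bins supply their own floor. Let $\mathcal B_\kappa$ be the part of $\mathcal B$ that satisfies (2), assumed nonempty. Suppose that $\nu_i\ge\nu_0$ in every bin where (2) can fail, and put $\epsilon=\exp[-\nu_0(1-1/\kappa)^2/8]$. Require in addition that $n_i\ge\nu_i(1+1/\kappa)/2$ in all those bins. By Chernoff's bound and (12), this costs at most $N\epsilon$ in power and has probability at most $\epsilon$ on $\mathcal B\setminus\mathcal B_\kappa$. Thus, if $\beta+N\epsilon<1$,

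$$p_\beta(\mathcal B_\kappa)\le p_\beta(\mathcal B)\le\max\{\epsilon,\ p_{\beta+N\epsilon}(\mathcal B_\kappa)\}.$$

### 4.4 Composite signals and the exposure needed for discovery

The tests above are tuned to one signal point. If the signal mass or the true nuisance parameters are unknown, one test must have power on all of $\mathcal S$. Equation (21) can then fail (Sec. 5.3), but $Z_*$ still determines the amount of data required.

At exposure $\ell$, each point $(\nu,m)$ of either hypothesis is replaced by $(\ell\nu,\sqrt\ell\,m)$. The auxiliary measurements thus improve along with the counts. For $z>0$ let

$$\ell_\beta=\inf\{\ell:\zeta(p_\beta(\ell))\ge z\},\qquad\ell_*=\inf\{\ell:Z_*(\ell)\ge z\}.$$

**Theorem 5.** *Let $\mathcal S$ and $\mathcal B$ be any sets satisfying (2), and put $\gamma=1+\ln\kappa$. If $\ell_*<\infty$, then for $0<\beta<1$,*

$$
1-\frac{2\sqrt\gamma\,\zeta(\beta)}z\ \le\ \frac{\ell_\beta}{\ell_*}\ \le\ \exp\frac{2\sqrt\gamma\,\zeta(1-\beta)}z. \tag{23}
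$$

We first relate an experiment to a random fraction $\tau\in(0,1)$ of itself. Independent data $x=(n,a)$ and $x'=(n',a')$, at exposures $\tau\ell$ and $(1-\tau)\ell$, merge into data at exposure $\ell$:

$$x\oplus x'=(n+n',\ \sqrt\tau\,a+\sqrt{1-\tau}\,a').$$

Let $TW$ be the conditional expectation of $W(x)$ given $x\oplus x'$. The operator $T$ is the same under all hypotheses. It keeps each event with probability $\tau$ and replaces $a$ by $\sqrt\tau\,a$ plus Gaussian noise of variance $1-\tau$. Write $Q_\tau$ for $Q=P_\xi$ with the exposure multiplied by $\tau$.

For Gaussian data the next lemma is a form of Borell's reverse hypercontractivity [14], which was applied to testing in Ref. [8].

**Lemma 3.** *Let $F$ be regular with $\delta_iF\le\ln\kappa$ for all $i$. Let $0<\lambda<1/\gamma$ and $\tau=1-\gamma\lambda$. Then*

$$
E_Q\ln Te^{(1+\lambda)F}\ge(1+1/\lambda)\ln E_{Q_\tau}e^{\lambda F}, \tag{24}
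$$

$$
\ln E_Q(Te^F)^{-\lambda}\le-\lambda E_{Q_\tau}F. \tag{25}
$$

*Proof.* Under $Q_\tau\otimes Q_{1-\tau}$, the ratio $e^{H(x)}/Te^H(x\oplus x')$ has mean one. By (4), for regular $H$ and any joint distribution $\Gamma$ of $(x,x')$ with finite relative entropy,

$$
E_\Gamma\ln Te^H(x\oplus x')\ge E_\Gamma H(x)-D(\Gamma\|Q_\tau\otimes Q_{1-\tau}). \tag{26}
$$

We take $\Gamma$ to be the distribution at time one of a pair of processes $(X,X')$, and bound the last term by Lemma 1(a).

For (24), let $X$ be the Föllmer process of $R\propto e^{\lambda F}Q_\tau$. Its rates have the form $(\tau u_i\nu_i,\ \sqrt\tau\,m+c)$, with $u_i\le\kappa^\lambda$. Give $X'$ the rates

$$\big((1-\tau u_i)\nu_i,\ \sqrt{1-\tau}\,m-\sqrt{\tau/(1-\tau)}\,c\big).$$

Then $X\oplus X'$ has constant rates, so it ends with distribution $Q$. Put $\bar u=\max(1,u_i)$. We have $\tau\bar u(1+\lambda)\le\tau e^{\gamma\lambda}\le1$, so the intensities are positive, and (12) gives

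$$h(1-\tau u_i|1-\tau)\le\frac{\tau\bar u}{1-\tau\bar u}\,h(\tau u_i|\tau)\le\frac1\lambda h(\tau u_i|\tau).$$

Also $\tau/(1-\tau)\le1/\lambda$. The entropy in (26) is therefore at most $(1+1/\lambda)D(R\|Q_\tau)$. Taking $H=(1+\lambda)F$ and using the equality case of (4) gives (24).

For (25), the function $U=\ln Te^F$ is regular and has $\delta_iU\le\ln\kappa$, since an extra event is either kept or discarded. The Föllmer rates $(u_i\nu_i,\ m+c)$ of $R\propto e^{-\lambda U}Q$ therefore satisfy $u_i\ge\kappa^{-\lambda}\ge\tau+\lambda$. Give $X$ the constant rates of $Q_\tau$, and give $X'$ the rates

$$\big((u_i-\tau)\nu_i,\ \sqrt{1-\tau}\,m+c/\sqrt{1-\tau}\big),$$

with $u$ and $c$ evaluated along $X\oplus X'$. The merged process then ends with distribution $R$.

Since $\tau+\lambda\le1$, comparison of the integrands in (11) gives

$$h(u_i-\tau|1-\tau)\le\frac{\tau+\lambda}\lambda\,h(u_i|1)\le\frac1\lambda h(u_i|1).$$

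Also $1/(1-\tau)\le1/\lambda$. Thus (26) gives $E_RU\ge E_{Q_\tau}F-D(R\|Q)/\lambda$. By the equality case of (4), this is (25). ∎

*Proof of Theorem 5.* Put $I(\ell)=Z_*(\ell)^2/2$. For $\tau=1-\gamma\lambda\in(0,1)$ we claim that

$$
-\ln p_\beta(\tau\ell)\le I(\ell)-(1+1/\lambda)\ln\beta, \tag{27}
$$

$$
-\ln p_\beta(\ell)\ge I(\tau\ell)+\lambda^{-1}\ln(1-\beta), \tag{28}
$$

$$
I(\tau\ell)\le\tau I(\ell). \tag{29}
$$

By definition, $I$ is the infimum of its values on finite subsets of $\mathcal S$ and $\mathcal B$. The same is true of $-\ln p_\beta$, by weak-$*$ compactness of the set of tests. We may therefore take both sets finite, and rescale so that $\ell=1$.

Let $\Lambda=d\bar Q/dP$ be the likelihood ratio of two mixtures at exposure $\tau$. Adding an event in bin $i$ multiplies $\Lambda$ by a posterior mean of $\nu_i$ divided by a posterior mean of $b_i$. Hence $F=\ln\Lambda$ meets the conditions of Lemma 3. Moreover $|F(x)|\le C(1+|x|)$ uniformly in the mixture weights. The minima below are thus attained, and we may differentiate with respect to the weights.

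For (27), choose the mixtures to minimize $L=E_{\bar Q}\Lambda^\lambda=E_P\Lambda^{1+\lambda}$. The first-order conditions, at exposure $\tau$, are

$$E_\xi\Lambda^\lambda\ge L\quad(\xi\in\mathcal S),\qquad E_\eta\Lambda^{1+\lambda}\le L\quad(\eta\in\mathcal B).$$

Applying (8) and (24) to $W=T\Lambda^{1+\lambda}/L$ gives $I(1)\ge\lambda^{-1}\ln L$. For a test of power $\beta$ and level $p$, Hölder's inequality gives $\beta^{1+\lambda}\le Lp^\lambda$. These two bounds give (27).

For (28), choose the mixtures to minimize $D(\bar Q\|P)$. The first-order conditions are now $E_\xi\ln\Lambda\ge I(\tau)$ and $E_\eta\Lambda\le1$. Reject when

$$T\Lambda\ge e^{I(\tau)}(1-\beta)^{1/\lambda}.$$

By (25) and Markov's inequality, this test has power at least $\beta$ on $\mathcal S$. Its level is at most the reciprocal of the threshold, which gives (28).

For (29), keep this $\Lambda$ and put $U=\tau^{-1}T\ln\Lambda$. Fix $\eta\in\mathcal B$ and let $R\propto e^UP_\eta$. Apply the thinning and added noise that define $T$ along the Föllmer process of $R$. Rates $(v,w)$ become $(\tau v,\sqrt\tau\,w)$, so $d$ is multiplied by $\tau$. Lemma 1(a), inequality (4) and the bound $E_\eta\Lambda\le1$ then give $E_RT\ln\Lambda\le\tau D(R\|P_\eta)$. Hence

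$$\ln E_\eta e^U=E_RU-D(R\|P_\eta)\le0.$$

Since $E_\xi U\ge I(\tau)/\tau$, (8) gives (29).

It remains to invert these relations. By (29), $I(t\ell_*)\ge tz^2/2$ for $t>1$, and $I(t\ell_*)\le tz^2/2$ for $t<1$. Put $y=\gamma\lambda\in(0,1)$. With $\epsilon=\sqrt\gamma\,\zeta(1-\beta)/z$, (28) gives

$$\frac{\ell_\beta}{\ell_*}\le\min_{0<y<1}\frac{1+\epsilon^2/y}{1-y}=\big(\epsilon+\sqrt{1+\epsilon^2}\big)^2\le e^{2\epsilon}.$$

With $\epsilon=\sqrt\gamma\,\zeta(\beta)/z$, (27) gives

$$\frac{\ell_\beta}{\ell_*}\ge\tau\big[1-(1+\lambda)\epsilon^2/y\big]\ge1-y-\epsilon^2/y.$$

Take $y=\epsilon$ if $\epsilon<1$. Otherwise the lower bound in (23) is trivial. ∎

## 5 Examples

### 5.1 Counting experiment and shape analysis

In both examples of Ref. [1], the background means are linear in a single normalization. The set $\mathcal B$ is convex, so $Z_*=Z_{\rm A}$ at every sample size. The background-only fit to the signal Asimov data raises the normalization. Section 4.3 therefore applies with $\kappa=1+\max_i s_i/b_i$, where $s_i$ and $b_i$ are the nominal signal and background.

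A single bin with known background shows how sharp the bounds are. Let $\nu=\kappa b$ with $\kappa>1$, and put $c_\kappa=\ln\kappa-1+1/\kappa$, so that $Z_*^2=2\nu c_\kappa$. The optimal test has threshold $\nu-\Phi^{-1}(\beta)\sqrt\nu+o(\sqrt\nu)$. Stirling's formula then gives, as $\nu\to\infty$,

$$\zeta(p_\beta)-Z_*\to-A_\kappa\Phi^{-1}(\beta),\qquad A_\kappa=\frac{\ln\kappa}{\sqrt{2c_\kappa}}.$$

As $\kappa\to1$ we have $A_\kappa\to1$, so the coefficients in (21) are asymptotically sharp for $\beta$ near $0$ or $1$. For large $\kappa$ we have $A_\kappa\sim\sqrt{\frac12\ln\kappa}$. Some dependence on $\kappa$ is therefore necessary, and for $\beta\ne1/2$ the error in (23) has the correct order in both $z$ and $\kappa$. We do not claim that the factor $\sqrt\kappa$ in (21) is optimal for large $\kappa$.

### 5.2 Many log-normal uncertainties

Let the background be a sum of $M$ components, each with its own log-normal uncertainty:

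$$n\sim{\rm Poisson}\Big(\mu s+B\sum_{j=1}^Me^{\sigma\theta_j}\Big),\qquad a_j\sim N(\theta_j,1).$$

We test $\mu=0$ against the point $\mu=1$, $\theta=0$. Take $s=c\sqrt M$ and let $M\to\infty$, with $B$, $\sigma$ and $c$ fixed and positive.

In the Asimov fit $|\theta|$ stays bounded. With $y=\sum_j\theta_j/\sqrt M$, the function minimized in (6) is

$$(c-B\sigma y)^2/B+|\theta|^2+o(1).$$

For given $y$ the least value of $|\theta|^2$ is $y^2$, so

$$
Z_{\rm A}^2\to\frac{c^2}{B+B^2\sigma^2}. \tag{30}
$$

Now use a sparse mixture of the kind familiar from minimax testing [15]. Let the $\theta_j$ independently equal $\sigma$ with probability $\epsilon=y/\sqrt M$, and zero otherwise. Under $Q$, the ratio $w_j=e^{\sigma a_j-\sigma^2/2}$ has mean one and variance $v=e^{\sigma^2}-1$. The auxiliary measurements thus contribute

$$-2M\,E_Q\ln\big(1+\epsilon(w_1-1)\big)\to y^2v$$

to $2D(Q\|P)$.

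By the chain rule and convexity, the count contributes at most $2E\,h(MB+s\,|\,MB+BvK)$. Here $K$ is the number of nonzero $\theta_j$, when $a$ is drawn from $Q$ and $\theta$ from its posterior given $a$. It is binomial with mean $y\sqrt M(1+o(1))$. By (12), the contribution is at most $(c-Bvy)^2/B+o(1)$. Minimizing over $y$ gives

$$
\limsup Z_*^2\le\frac{c^2}{B+B^2(e^{\sigma^2}-1)}. \tag{31}
$$

The points used in this mixture satisfy (2) with $\kappa\to1$. Applying Theorem 4 to them, no valid test has a limiting median significance above the square root of the right side of (31) plus $1.18$.

For $\sigma=1$ and large $B$, the square roots of (31) and (30) are in the ratio $0.76$. An Asimov significance of $10$ then corresponds to an attainable one below $8.9$. The ratio tends to zero as $\sigma$ grows.

### 5.3 A signal of unknown position

Take $M$ Gaussian measurements with zero background means. Let the signal raise one unknown mean by $r=\sqrt{2\ln M}$, the classical critical case [15]. The test $\max_ja_j>r$ has power at least $1/2$ and level tending to zero. By (4), $Z_*\to\infty$.

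On the other hand, the truncated average likelihood ratio

$$M^{-1}\sum_je^{ra_j-r^2/2}\,\mathbf 1\{a_j\le r\}$$

has background mean $1/2$ and variance at most $e^{r^2/2}\Phi(-r)\to0$. A test of level $p$ thus has average power at most $(1+p)/2+o(1)$, so $p_{3/4}\ge1/2-o(1)$. Theorem 4 therefore cannot be extended to composite signals, which is why Theorem 5 is stated in terms of exposure.

## 6 Conclusions

For independent Poisson and Gaussian data under the floor condition, the sensitivity of a search is governed by one number, $Z_*$. For a fully specified signal it gives the best median significance and its error bands, up to additive terms that depend only on $\kappa$ and the chosen quantile. For a composite signal it gives the exposure needed for discovery, up to a factor that tends to one at high significance.

The Asimov significance is an upper bound on $Z_*$. The two agree when the allowed background means form a convex set, and (20) decides the general case when the Asimov fit is attained. With many nonlinear uncertainties, the Asimov value can be beyond the reach of every valid test.

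The additive constant $1.18\sqrt\kappa$ is not negligible at five standard deviations, so the asymptotic formulae remain more precise where they apply. Computing $Z_*$ is a convex problem in the mixture weights, but we have not shown that it can be solved efficiently for every model.

## References

[1] G. Cowan, K. Cranmer, E. Gross and O. Vitells, *Asymptotic formulae for likelihood-based tests of new physics*, Eur. Phys. J. C 71 (2011) 1554.

[2] E. Canonero and G. Cowan, *Discovery sensitivity for a counting experiment with background uncertainty*, arXiv:2607.29436.

[3] J. Q. Li, *Estimation of mixture models*, Ph.D. thesis, Yale University (1999).

[4] P. Grünwald, R. de Heide and W. Koolen, *Safe testing*, J. R. Stat. Soc. B 86 (2024) 1091.

[5] M. Hayashi and H. Yamasaki, *Generalized quantum Stein's lemma and second law of quantum resource theories*, arXiv:2408.02722.

[6] L. Lami, *A doubly composite Chernoff–Stein lemma and its applications*, arXiv:2510.06342.

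[7] R. Degenne and G. Serré, *The optimal rates of sequential testing and bandit identification*, arXiv:2612.05673.

[8] J. Liu, R. van Handel and S. Verdú, *Second-order converses via reverse hypercontractivity*, Math. Stat. Learn. 2 (2019) 103.

[9] A. Goldenshluger, A. Juditsky and A. Nemirovski, *Hypothesis testing by convex optimization*, Electron. J. Stat. 9 (2015) 1645.

[10] W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, arXiv:2311.08351.

[11] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Stat. 49 (2013) 885.

[12] B. Klartag and J. Lehec, *Poisson processes and a log-concave Bernstein theorem*, Studia Math. 247 (2019) 85.

[13] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958) 171.

[14] C. Borell, *Positivity improving operators and hypercontractivity*, Math. Z. 180 (1982) 225.

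[15] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer (2003).
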